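# Feature Selection for Linear SVM from a Single Sketch

Claude

*Autonomous unpublished manuscript*

## Abstract

Paul, Magdon-Ismail and Drineas proposed a heuristic for large SVMs: compress the data matrix $X\in\mathbb R^{n\times d}$ to a Gaussian sketch $GX$ with $t$ rows, and select features by sparsifying the sketch. We ask when features chosen from the sketch alone are good for the data, and give two answers.

First, every spectral sparsifier of the sketch preserves the margin and the radius, up to an additive error proportional to $\sqrt{2\ln d/t}$. For their implementation this is sharp, including the constant 2. Below the threshold it can discard every informative feature.

Second, a randomized selection rule avoids the logarithm. Let $k$ be the effective dimension of the data. From a sketch with $O(k)$ rows, a number independent of $d$ and $\epsilon$, the rule selects $O(k/\epsilon^2)$ features that preserve the regularized kernel matrix to relative error $\epsilon$. Both numbers are optimal. In particular, the margin and radius of the squared-hinge SVM are preserved for all labelings at once.

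## 1 Introduction

Spectral sparsification gives feature selection for the linear SVM with worst-case guarantees [1], but it requires the singular vectors of the data. For large inputs, [1, §5.5] suggests *Approximate BSS*, which runs the algorithm of Batson, Spielman and Srivastava (BSS) [2] on a sketch $GX$. No guarantee is given there.

The usual analysis of sketching does not supply one. BSS selects more features than the sketch has rows: in [1], 1024 or 2048 features are chosen from 128 or 256 rows. So $G$ need not even be injective on the span of the chosen features, and the choice depends on $G$. We determine how large the sketch must be, both for this heuristic and for the best possible selection rule.

**SVM basics.** The rows of $X$ are the training points, $Y$ is the diagonal matrix of labels $y_i=\pm1$, and $K=XX^T$. The margin and the radius are
$$\gamma_m=\min\Big\{\|X^TY\alpha\|:\ 0\le\alpha_i\le\tfrac1m,\ \textstyle\sum_i\alpha_i=1,\ \sum_iy_i\alpha_i=0\Big\},\qquad B=\min_\beta\max_i\|X^T(e_i-\beta)\|,\tag{1}$$
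where $\beta$ ranges over probability vectors. For $m=1$, $\gamma_m$ is the hard margin. For $m=\nu n$ it is the soft margin of the $\nu$-SVM [16]. The ratio of radius to margin controls the standard generalization bounds.

The experiments on Approximate BSS use the squared-hinge SVM, which minimizes $\|w\|^2+\lambda^{-1}\sum_i\mathrm{slack}_i^2$. This is the hard-margin SVM with kernel $K+\lambda I$ [17]. Its *effective dimension* is $d_\lambda=\operatorname{tr}K(K+\lambda I)^{-1}$, which can be far below the rank.

**Our Contributions.** Let $k\ge\max(1,d_\lambda)$. The table gives the cost of approximating $K+\lambda I$ to relative error $\epsilon$ when the selection rule sees only the sketch.

| Method | Sketch rows | Features |
|---|---|---|
| Sampling by sketched ridge leverage scores | $O(k+\log d)$ | $O(k\log k/\epsilon^2)$ |
| Approximate BSS (Theorem 1) | $O(k\log d/\epsilon^2)$ | $O(k\log d/\epsilon^4)$ |
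| **Algorithm 1 (Theorem 3)** | $O(k)$ | $O(k/\epsilon^2)$ |
| Any rule, worst case (Theorem 4) | $\Omega(k)$ | $\Omega(k/\epsilon^2)$ |

Theorem 1 holds simultaneously for all sparsifiers of the sketch, however they are chosen. Theorem 2 shows that its logarithm is necessary for the implementation in [1], and identifies a sharp threshold.

Theorem 3 is the main result. A sketch with $O(k)$ rows distorts the geometry by a constant factor. It nevertheless suffices to select an $\epsilon$-accurate feature set that is as small, up to a constant, as full access to $X$ allows in the worst case.

**Related Work.** With full access to $X$, $O(k/\epsilon^2)$ features suffice, by the extension of BSS due to Cohen, Nelson and Woodruff [3]. Ridge leverage score sampling [4, 5] needs only rough estimates of the scores, so it can work from a sketch. This gives the first row of the table, which is the best previous sketch-only bound that we know. Its extra logarithm comes from coupon collecting, and removing it by a subsequent run of BSS requires reading the sampled columns of $X$.

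Other analyses of selection from a sketch keep the sketch at least as large as the selection. Altschuler et al. [6] use $O(r\log d/\epsilon^2)$ rows to choose $r$ columns, and pivoting on a sketch [7] chooses at most $t$ columns.

Algorithm 1 is the Online-BSS rule of Cohen, Musco and Pachocki [8], which builds on Lee and Sun [9], applied to the whitened sketch. What is new is the proof that its output is accurate for the matrix it never sees. That proof uses Gordon's form of the low-$M^*$ estimate [10, 11], the Gaussian smoothing of Catoni and Giulini [12], a supermartingale of Bercu and Touati [13], and the packing argument behind the dual Sudakov inequality [14].

## 2 Background

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $c,C$ denote positive absolute constants that may change between lines. The columns of $X$ are $c_1,\dots,c_d$, and we assume that none is zero. The matrix $G\in\mathbb R^{t\times n}$ has independent $N(0,1/t)$ entries, and
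$$\hat X=GX,\qquad \hat c_j=Gc_j,\qquad \hat K=\hat X\hat X^T.$$
The vector $g$ is standard Gaussian, and $\operatorname{wd}(T)=\mathbb E\sup_{x\in T}g^Tx$ is the Gaussian width. For a subspace $H\subseteq\mathbb R^n$, let $Z_H$ be $X$ with its columns projected onto $H^\perp$.

**Matrix Sampling Formalism.** A sampling and rescaling matrix $R$ has $RR^T=\operatorname{diag}(s_1,\dots,s_d)$, and feature $j$ is selected if $s_j>0$. A tilde marks a quantity computed from $XR$. We call $R$ an *$(\epsilon,\lambda)$-sparsifier* if
$$(1-\epsilon)(K+\lambda I)\preceq XRR^TX^T+\lambda I\preceq(1+\epsilon)(K+\lambda I).$$
By (1), such an $R$ preserves the squared margin and squared radius of the squared-hinge SVM within factors $1\pm\epsilon$, for every labeling. It also gives $\tilde\gamma_m^2\ge(1-\epsilon)\gamma_m^2-\epsilon\lambda/m$, because $\|\alpha\|^2\le1/m$ in (1).

**Leverage scores.** Put
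$$a_j=(K+\lambda I)^{-1/2}c_j,\quad \tau_j=\|a_j\|^2,\qquad v_j=(\hat K+\lambda I)^{-1/2}\hat c_j,\quad \ell_j=\|v_j\|^2.$$
Both $\sum_ja_ja_j^T$ and $\sum_jv_jv_j^T$ are at most $I$, and $\sum_j\tau_j=d_\lambda\le k$. Also $\mathbb E\sum_j\ell_j\le k$. This is Jensen's inequality for the concave function $M\mapsto\operatorname{tr}M(M+\lambda I)^{-1}$, since $\mathbb E\hat X^T\hat X=X^TX$.

Let $H_0$ be spanned by the eigenvectors of $K$ with eigenvalue above $\lambda$. Comparing eigenvalues gives, for every $H\supseteq H_0$,
$$\dim H_0\le2k,\qquad\|Z_H\|^2\le\lambda,\qquad\|Z_He_j\|^2\le2\lambda\tau_j,\qquad\|Z_H\|_F^2\le2\lambda k.\tag{2}$$

## 3 Our main tools

**Single-set Spectral Sparsification.** We use the following description of BSS.

**Lemma 1** ([2]). *Let $V\in\mathbb R^{d\times\ell}$ have orthonormal columns, and let $r>\ell$. In each of its $r$ steps, BSS forms a symmetric matrix $W$ with $\operatorname{tr}W\ge0$ and selects a candidate, meaning a nonzero row $v^T$ of $V$ with $v^TWv\ge0$. For any choice of candidates, the output satisfies $\big|\,\|R^TV\theta\|-\|\theta\|\,\big|\le\sqrt{\ell/r}\,\|\theta\|$ for all $\theta$.*

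Here $v^TWv$ is the difference $\mathcal L(v)-\mathcal U(v)$ of the two barrier expressions in [1]. Approximate BSS takes $V$ to be the right singular vectors of $\hat X$. With $\epsilon=\sqrt{t/r}$, its output therefore satisfies
$$(1-\epsilon)\|\theta^T\hat X\|\le\|\theta^T\hat XR\|\le(1+\epsilon)\|\theta^T\hat X\|\qquad\text{for all }\theta.\tag{3}$$
The implementation in [1, §5.2] takes the candidate of largest norm that has not yet been selected. We call this the *largest-norm rule*.

**The kernel of a Gaussian matrix.** Gordon's theorem [10] states that, for a closed subset $\Omega$ of the unit sphere and $\sigma>0$,
$$\min_{x\in\Omega}\sqrt t\,\|Gx\|\ge\sqrt{t-1}-\operatorname{wd}(\Omega)-\sigma$$
with probability at least $1-e^{-\sigma^2/2}$.

**Lemma 2.** *Let $H$ be a subspace of dimension $h$, and let $T\subseteq H^\perp$ be compact, convex and symmetric.*

*(i) Suppose $D=\sqrt{t-1}-\sqrt h-\sigma>0$. With probability at least $1-e^{-\sigma^2/2}$, every $x\in H+T$ with $Gx=0$ has $\|x\|\le\operatorname{wd}(T)/D$.*

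*(ii) Suppose $t\ge100\max(1,h)$. With probability at least $1-e^{-t/50}$, for every $u$ with $\|u\|\le1$ there is a $\theta$ with*
$$\|\theta\|\le4,\qquad u-G^T\theta\perp H,\qquad\max_{x\in T}x^T(u-G^T\theta)\le4\operatorname{wd}(T)/\sqrt t.$$

*Proof.* For $\rho>0$, the set $\{x/\rho:x\in H+T,\ \|x\|=\rho\}$ has width at most $\sqrt h+\operatorname{wd}(T)/\rho$. The set $H+T$ is convex and contains $0$. So, with probability at least $1-e^{-\sigma^2/2}$,
$$\sqrt t\,\|Gx\|\ge(D-\operatorname{wd}(T)/\rho)\|x\|\quad\text{for all }x\in H+T\text{ with }\|x\|\ge\rho.$$
Letting $\rho$ decrease to $\operatorname{wd}(T)/D$ proves (i).

For (ii), take $\sigma=\sqrt t/5$, so that $D\ge\sqrt t/2$, and take $\rho=4\operatorname{wd}(T)/\sqrt t$. Then $\|x\|\le4\|Gx\|+\rho$ on $H+T$. (If $T=\{0\}$, this follows by homogeneity.) By the minimax theorem,
$$\min_{\|\theta\|\le4}\ \sup_{x\in H+T}x^T(u-G^T\theta)=\sup_{x\in H+T}\big(u^Tx-4\|Gx\|\big)\le\rho.$$
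A finite supremum forces orthogonality to $H$. ∎

**Barrier Sampling.** The following rule reads only the sketch and takes $O(dt^2+t^3)$ arithmetic operations.

> **Algorithm 1.** Input: $\hat X$, $\lambda>0$ and $\epsilon\in(0,1]$.
>
> 1. Compute $v_1,\dots,v_d$ and set $A^+=A^-=\epsilon I_t$.
> 2. For $j=1,\dots,d$:
>    - Let $q^\pm=v_j^T(A^\pm)^{-1}v_j$ and $p_j=\min\{1,\ 4(q^++q^-)/\epsilon\}$.
>    - Draw an independent uniform $U_j\in[0,1]$. Set $s_j=1/p_j$ if $U_j\le p_j$, and $s_j=0$ otherwise.
>    - Add $(\epsilon\mp(s_j-1))v_jv_j^T$ to $A^\pm$.
> 3. Return the weights $s_j$.

Write $\xi_j=s_j-1$. Given $G$, the $\xi_j$ are martingale differences with conditional variances $1/p_j-1$. The next lemma is essentially the analysis of [8].

**Lemma 3.** *Always $\|\sum_j\xi_jv_jv_j^T\|\le2\epsilon$ and $p_j\ge\min(1,\ell_j/\epsilon^2)$. Moreover, $\mathbb E[p_j\mid G]\le8\ell_j/\epsilon^2$.*

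*Proof.* Consider an update $A\leftarrow A+\beta vv^T$ of either matrix, with $q=v^TA^{-1}v$. If $1+\beta q>0$, then $A$ stays positive definite and $A^{-1}$ decreases by
$$\frac{\beta}{1+\beta q}\,A^{-1}vv^TA^{-1}.\tag{4}$$
If $p_j=1$, then $\beta=\epsilon>0$. Otherwise $q\le\epsilon p_j/4$ and $|\beta|\le2/p_j$, so $|\beta q|\le1/2$. In that case, conditionally on the past,
$$\mathbb E\frac{\beta}{1+\beta q}\ge\mathbb E\beta-2q\,\mathbb E\beta^2\ge\epsilon-2q/p_j>0.$$
Hence $\mathbb E[(A^\pm)^{-1}\mid G]\preceq I/\epsilon$ at every step, which bounds $\mathbb E[p_j\mid G]$.

Both matrices are positive definite and $A^++A^-\preceq4\epsilon I$. So $q^\pm\ge\ell_j/(4\epsilon)$, which bounds $p_j$ from below. At the end, $0\prec A^\pm\preceq2\epsilon I\mp\sum_j\xi_jv_jv_j^T$. ∎

**A uniform martingale inequality.** This combines the methods of [12] and [13].

**Lemma 4.** *Fix vectors $b_j$ and numbers $\beta,k>0$. Let $\xi_j$ be bounded martingale differences, and put $\nu_j=\xi_j^2+\mathbb E_{j-1}\xi_j^2$. With probability at least $0.999$, for all $w,w'$,*
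$$\Big|\sum_j\xi_j(b_j^Tw)(b_j^Tw')\Big|\le\frac\beta2\sum_j\nu_j\Big((b_j^Tw)^2+\frac{\|b_j\|^2}k\Big)\Big((b_j^Tw')^2+\frac{\|b_j\|^2}k\Big)+\frac{k(\|w\|^2+\|w'\|^2)+14}{2\beta}.$$

*Proof.* Let
$$\Phi(x,x')=\beta\sum_j\xi_j(b_j^Tx)(b_j^Tx')-\frac{\beta^2}2\sum_j\nu_j(b_j^Tx)^2(b_j^Tx')^2.$$
The inequality $e^{z-z^2/2}\le1+z+z^2/2$ holds for all real $z$. Applied one step at a time, it gives $\mathbb Ee^{\Phi(x,x')}\le1$.

Let $P_0=N(0,I/k)\otimes N(0,I/k)$. By Markov's inequality, $\int e^\Phi dP_0\le1000$ with probability at least $0.999$. On this event, Jensen's inequality gives $\int\Phi\,dP\le\mathrm{KL}(P\|P_0)+7$ for every $P$. Take $P=N(\pm w,I/k)\otimes N(w',I/k)$. ∎

## 4 Theoretical Analysis

We first analyze Approximate BSS, then Algorithm 1, and then the limits on all rules.

### 4.1 Margin is preserved by Approximate BSS up to an additive error

**Theorem 1.** *Let $H$ be spanned by the top $h\ge0$ left singular vectors of $X$, and let $F=\|Z_H\|_F$. Choose $\sigma>0$ so that both denominators below are positive, and set*
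$$\kappa=\frac{\sqrt{t-h}+\sigma}{\sqrt{t-h-1}-\sqrt{2\ln d}-\sigma},\qquad\eta=F\cdot\frac{1+\kappa\sqrt{2\ln2d}}{\sqrt{t-1}-\sqrt h-\sigma}.$$
*With probability at least $1-3e^{-\sigma^2/2}$, every $\epsilon\in[0,1)$ and every sampling and rescaling matrix $R$ satisfying (3) obey*
$$\big|\,\|u^TXR\|-\|u^TX\|\,\big|\le\epsilon\|u^TX\|+(1+\epsilon)\eta\|u\|\qquad\text{for all }u.\tag{5}$$
*In particular, $\tilde\gamma_m\ge(1-\epsilon)\gamma_m-(1+\epsilon)\eta/\sqrt m$ and $\tilde B\le(1+\epsilon)(B+\sqrt2\,\eta)$.*

*Proof.* Write $Z=Z_H$, with columns $z_j$. We first bound $\|ZR\|_F$. Let $P$ be the orthogonal projection onto $(GH)^\perp$, so that $PGX=PGZ$. Given the restriction of $G$ to $H$, the map $\sqrt t\,PG$ is standard Gaussian from $H^\perp$ into a space of dimension $t-h$. By Gaussian concentration, with probability at least $1-2e^{-\sigma^2/2}$,
$$\sqrt t\,\|PGz_j\|\ge\big(\sqrt{t-h-1}-\sqrt{2\ln d}-\sigma\big)\|z_j\|\ \text{ for all }j,\qquad\sqrt t\,\|PGZ\|_F\le\big(\sqrt{t-h}+\sigma\big)F.$$
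By (3), $\|PGZR\|_F\le(1+\epsilon)\|PGZ\|_F$. The columns of $ZR$ are multiples of the $z_j$, so $\|ZR\|_F\le(1+\epsilon)\kappa F$.

Let $\mathcal E(M)=\{Mw:\|w\|\le1\}$ and
$$T=\mathcal E(Z)+\kappa F\operatorname{conv}\{0,\ \pm z_j/\|z_j\|:z_j\ne0\}.$$
This set does not depend on $G$ or $R$, and $\operatorname{wd}(T)\le F(1+\kappa\sqrt{2\ln2d})$. By Cauchy–Schwarz and the bound on $\|ZR\|_F$,
$$(1+\epsilon)\mathcal E(X)+\mathcal E(XR)\subseteq H+(1+\epsilon)T.$$
By Lemma 2(i), except with probability $e^{-\sigma^2/2}$, every vector of this set in the kernel of $G$ has norm at most $(1+\epsilon)\eta$.

Condition (3) says that $(1-\epsilon)G\mathcal E(X)\subseteq G\mathcal E(XR)\subseteq(1+\epsilon)G\mathcal E(X)$. So each point of $(1-\epsilon)\mathcal E(X)$ has the same image under $G$ as some point of $\mathcal E(XR)$, and these two points are within distance $(1+\epsilon)\eta$. In the same way, each point of $\mathcal E(XR)$ is within that distance of $(1+\epsilon)\mathcal E(X)$. Taking support functions gives (5). The last claims follow from (1). ∎

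If $d\to\infty$ and $h+\ln d=o(t)$, then letting $\sigma$ grow slowly gives
$$\eta=(1+o(1))\,F\sqrt{2\ln d/t}\tag{6}$$
with probability tending to one.

Taking $H=H_0$ and using (2), we get $\eta\le\epsilon\sqrt\lambda$ once $t\ge Ck\ln(2d)/\epsilon^2$. With $r=\lceil t/\epsilon^2\rceil$, Approximate BSS then returns an $(O(\epsilon),\lambda)$-sparsifier with probability at least $0.99$.

### 4.2 The additive error of Approximate BSS is sharp

Let $n=d=2N$. The *paired data set* consists of the points
$$\big(e_j,\ \pm\gamma\mathbf 1_N/\sqrt N\big),\qquad j=1,\dots,N,$$
with labels $\pm1$ given by the sign. Call the first $N$ features *noise* and the others *informative*.

Uniform $\alpha$ is optimal in (1), before and after selection. Thus, for all $m\le n$, we have $\gamma_m=\gamma$ and $\tilde\gamma_m=\gamma\sqrt{\bar s}$, where $\bar s$ is the average weight of the informative features. By symmetry, every point is a support vector of the squared-hinge SVM, so the supervised and unsupervised versions of the heuristic agree here.

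**Theorem 2.** *Fix $\delta\in(0,1)$. Suppose $r>t$, $\ln d=o(t)$ and $Q:=d/(t^2+r)\to\infty$. On the paired data set, the following hold with probability tending to one.*

*(a) If $\gamma^2\le(2-\delta)\ln Q/t$, then Approximate BSS with the largest-norm rule selects no informative feature. The two classes become identical, and every classifier has training error $1/2$.*

*(b) If $\gamma^2\ge(2+\delta)\ln d/t$ and $r/t\to\infty$, then Approximate BSS with any choice of candidates has hard margin at least $\big(1-\sqrt{2/(2+\delta)}-o(1)\big)\gamma$.*

When $r/t\to\infty$ and $\ln r=o(\ln d)$, the two thresholds meet at $t=2\ln d/\gamma^2$.

*Proof.* For (b), apply Theorem 1 and (6) with $h=1$ and $m=n$. The informative columns have rank one, so $F^2\le n$.

For (a), we show that enough noise features imitate the informative direction for BSS never to run out of them. The noise columns of $X$ and the label vector are mutually orthogonal. Hence
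$$\hat X=\sqrt{2/t}\,\big[\,g_1,\dots,g_N,\ \gamma g_0\mathbf 1_N^T\,\big]$$
with independent standard Gaussian vectors $g_j\in\mathbb R^t$. Condition on $g_0$, rotate it onto $e_1$, and put $\Lambda=\gamma^2\|g_0\|^2$. Then $\hat K=(2N/t)\Sigma$, where
$$\Sigma=I+\Lambda e_1e_1^T+E,\qquad E=\frac1N\sum_{j=1}^Ng_jg_j^T-I,\qquad\mathbb E\|E\|_F^2=\frac{t(t+1)}N\to0.$$
With probability tending to one, $\Lambda\le(2-\delta/2)\ln Q$, $\|E\|_F=o(1)$, and $\|g_j\|^2\ge t/2$ for all $j$.

Up to a common rotation, the noise rows of $V$ are $(N\Sigma)^{-1/2}g_j$. Each has squared norm at least $t/(2N(2+\Lambda))>1/N$. The $N$ informative rows are identical, so each has squared norm at most $1/N$. The rule therefore prefers any unselected noise candidate. By Lemma 1, it suffices to prove:

> $(*)$ For every symmetric $W$ with $\operatorname{tr}(W\Sigma)\ge0$, at least $r$ indices $j\in\{1,\dots,N\}$ have $g_j^TWg_j\ge0$.

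Let $\mathcal D$ be the law of $z=(x,g')$, where $g'\sim N(0,I_{t-1})$ and $x$ is an independent symmetric variable with $x^2$ uniform on $[\Lambda,\Lambda+2]$. Its covariance is $I+\Lambda e_1e_1^T$. Its density relative to $N(0,I_t)$ is at most
$$1/p:=\sqrt{\pi(\Lambda+2)/2}\;e^{1+\Lambda/2}.$$
So $N(0,I_t)$ is a mixture in which $\mathcal D$ has weight $p$. We may therefore mark $M\sim\mathrm{Bin}(N,p)$ of the $g_j$ so that the marked vectors are independent samples from $\mathcal D$. The bound on $\Lambda$ gives $pN/(t^2+r)\ge cQ^{\delta/4}/\sqrt{\ln Q}\to\infty$.

Split $W$ into its corner $W_{11}$, the remainder $w$ of its first column, and its lower block $W'$. Then
$$S:=z^TWz-\mathbb Ez^TWz=W_{11}(x^2-1-\Lambda)+2x\,w^Tg'+(g'^TW'g'-\operatorname{tr}W').$$
The three terms are uncorrelated, with variances $W_{11}^2/3$, $4(1+\Lambda)\|w\|^2$ and $2\|W'\|_F^2$. Each has $L_4$ norm at most three times its $L_2$ norm. Thus $\mathbb ES^2\ge\|W\|_F^2/3$ and $\mathbb ES^4\le C(\mathbb ES^2)^2$.

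Hölder's inequality gives $\mathbb ES_+=\frac12\mathbb E|S|\ge c(\mathbb ES^2)^{1/2}$. By Paley–Zygmund, $\Pr(S\ge c_0\|W\|_F)\ge c_0$ for an absolute $c_0>0$. If $\operatorname{tr}(W\Sigma)\ge0$ and $\|E\|_F\le c_0$, then $\mathbb Ez^TWz\ge-c_0\|W\|_F$, and so
$$\mathcal D\{z:z^TWz\ge0\}\ge c_0.$$

The sets $\{z:z^TWz\ge0\}$ have VC dimension at most $t(t+1)/2$, and $M/(t^2+r)\to\infty$ in probability. By the Vapnik–Chervonenkis uniform law [18], with probability tending to one, every such set of measure at least $c_0$ contains at least $c_0M/2\ge r$ marked vectors. This proves $(*)$. ∎

For $\lambda=n\gamma^2$, this data set has $d_\lambda\le\gamma^{-2}+\frac12$, and a selection without informative features is not a $(1/3,\lambda)$-sparsifier. So the largest-norm rule can need order $k\log d$ rows even for constant $\epsilon$.

### 4.3 Geometry is preserved by Barrier Sampling from $O(k)$ rows

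**Theorem 3.** *There are absolute constants $c,C$ with the following property. Let $k\ge\max(1,d_\lambda)$, $t\ge Ck$ and $0<\epsilon\le c$. With probability at least $0.99$, Algorithm 1 selects at most $Ck/\epsilon^2$ features and returns a $(C\epsilon,\lambda)$-sparsifier of $X$.*

On the paired data set, this preserves the hard margin to relative error $O(\epsilon)$ from only $O(1+\gamma^{-2})$ rows.

By rescaling, assume $\lambda=1$ for the rest of this subsection and the next, and let $t\ge Ck$. Put $\mathcal B=\{u:u^T(K+I)u\le1\}$. We must bound
$$\Delta=\Big\|\sum_j\xi_ja_ja_j^T\Big\|=\sup_{u\in\mathcal B}\Big|\sum_j\xi_j(u^Tc_j)^2\Big|.$$
Lemma 3 controls the same sum with $(\theta^T\hat c_j)^2$ in place of $(u^Tc_j)^2$. For each $u$, we find a $\theta$ that makes the difference between the two sums a martingale of small variance. The algorithm's choices depend on $G$, so we measure that variance against an upper bound that depends only on the coins $U_j$.

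We need three lemmas, which are proved in Section 4.4. The first says that the sketch rarely underestimates a leverage score by much.

**Lemma 5.** *For each $j$, the ratio $\zeta_j=\tau_j/\ell_j$ satisfies $\mathbb E[\zeta_j\mathbf 1\{\zeta_j>14\}]\le C/k$.*

The second controls a random reweighting after a few features are removed.

**Lemma 6.** *Let $\omega_1,\dots,\omega_d\ge0$ be independent with $\mathbb E\omega_j\le1$. There is a set $J$, determined by $X$ and the $\omega_j$, such that $\mathbb E|J|\le2k$ and $\sum_{j\notin J}\omega_ja_ja_j^T\preceq3I$.*

The third finds $\theta$.

**Lemma 7.** *Let $L=3000$. Fix a set $J$ and weights $\mu_j\ge0$ with*
$$|J|\le Lk,\qquad\sum_j\mu_ja_ja_j^T\preceq LI,\qquad\sum_j\mu_j\tau_j\le Lk.$$
*With probability at least $0.999$ over $G$, for every $u\in\mathcal B$ there is a $\theta$ with $\theta^T(\hat K+I)\theta\le20$ such that the numbers $\psi_j=(u^Tc_j)^2-(\theta^T\hat c_j)^2$ vanish on $J$ and satisfy $\sum_j\mu_j\psi_j^2/\tau_j\le C/k$.*

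*Proof of Theorem 3.* By Lemma 3, the expected number of selected features is at most $8k/\epsilon^2$. Markov's inequality gives the size bound with probability $0.999$.

*Step 1: weights independent of $G$.* Set
$$\pi_j=\frac{\tau_j}{14\epsilon^2},\qquad\omega_j=\frac{\pi_j}{2\max(U_j,\pi_j)^2}.$$
Integrating over $U_j$ gives $\mathbb E\omega_j\le1$. Take $J$ from Lemma 6, and let $\mu_j=2\omega_j+1$ for $j\notin J$ and $\mu_j=0$ for $j\in J$.

Then $\sum_j\mu_ja_ja_j^T\preceq7I$ and $\mathbb E\sum_j\mu_j\tau_j\le3k$. So the hypotheses of Lemma 7 hold with probability at least $0.998$. Since $J$ and $\mu$ depend only on $X$ and the coins, we may apply that lemma conditionally on the coins.

*Step 2: the variances.* Call $j$ *good* if $\zeta_j\le14$. This depends only on $G$. Let $b_j=(a_j,v_j)\in\mathbb R^{n+t}$ and $\nu_j=\xi_j^2+1/p_j-1$. If $p_j=1$, then $\nu_j=0$. Otherwise,
$$\nu_j\le s_j^2+1/p_j=(s_j+1)/p_j.$$
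For good $j$ with $p_j<1$, Lemma 3 gives $p_j\ge\ell_j/\epsilon^2\ge\pi_j$, and hence $s_j\le1/\max(U_j,\pi_j)$. Also $\|b_j\|^2\le15\ell_j$. Therefore, for all good $j$,
$$\nu_j\|b_j\|^2\le15\epsilon^2(s_j+1),\qquad\text{and}\qquad\nu_j\le14\epsilon^2\mu_j/\tau_j\ \text{ if }j\notin J.\tag{7}$$

*Step 3: three more events.* Each of the following holds with probability at least $0.999$.

- The conclusion of Lemma 4 holds for the sum over good $j$, with $\beta=k/\epsilon$. Here we condition on $G$.
- We have $\sum_j(s_j+1)\|b_j\|^2\le Ck$, because the expectation is at most $4k$.
- The matrix $M=\sum_{j\text{ not good}}\xi_jb_jb_j^T$ has $\|M\|_F\le C\epsilon$.

For the last event, note that $1/p_j-1\le\epsilon^2/\ell_j$, and that $\|b_j\|^2\le2\tau_j$ when $j$ is not good. Orthogonality of martingale differences and Lemma 5 then give
$$\mathbb E\|M\|_F^2\le4\epsilon^2\sum_j\tau_j\,\mathbb E[\zeta_j\mathbf 1\{\zeta_j>14\}]\le C\epsilon^2.$$
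All the events so far hold together with probability at least $0.99$. The rest of the argument is deterministic.

*Step 4: comparison.* Fix $u\in\mathcal B$ and take $\theta$ from Lemma 7. Put $\varphi_j=u^Tc_j$ and $\hat\varphi_j=\theta^T\hat c_j$, and define
$$w=\big((K+I)^{1/2}u,\ -(\hat K+I)^{1/2}\theta\big),\qquad w'=\big((K+I)^{1/2}u,\ (\hat K+I)^{1/2}\theta\big).$$
Then $\|w\|^2=\|w'\|^2\le21$, $b_j^Tw=\varphi_j-\hat\varphi_j$ and $b_j^Tw'=\varphi_j+\hat\varphi_j$. In particular, $(b_j^Tw)(b_j^Tw')=\psi_j$. The variance sum in Lemma 4 equals
$$\sum_{\text{good}}\nu_j\psi_j^2+\frac2k\sum_{\text{good}}\nu_j\|b_j\|^2(\varphi_j^2+\hat\varphi_j^2)+\frac1{k^2}\sum_{\text{good}}\nu_j\|b_j\|^4.$$

The first term is at most $C\epsilon^2/k$, by (7) and Lemma 7. The third is at most $C\epsilon^2/k$, by (7) and Step 3. For the second, the definition of $\Delta$ and Lemma 3 give
$$\sum_j(s_j+1)\varphi_j^2\le\Delta+2,\qquad\sum_j(s_j+1)\hat\varphi_j^2\le20(2\epsilon+2).$$
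By (7), the second term is thus at most $C\epsilon^2(1+\Delta)/k$.

Lemma 4 now yields $|\sum_{\text{good}}\xi_j\psi_j|\le C\epsilon(1+\Delta)$. The other indices contribute $|w^TMw'|\le C\epsilon$. Finally, $|\sum_j\xi_j\hat\varphi_j^2|\le40\epsilon$ by Lemma 3. Since $\varphi_j^2=\psi_j+\hat\varphi_j^2$, taking the supremum over $u$ gives
$$\Delta\le C\epsilon(1+\Delta).$$
For $\epsilon\le1/(2C)$, this implies $\Delta\le2C\epsilon$. ∎

### 4.4 Proofs of the three lemmas

*Proof of Lemma 5.* Let $u=(K+I)^{-1}c_j/\sqrt{\tau_j}$, which lies in $\mathcal B$. Let $H=H_0+\operatorname{span}(c_j)$, of dimension $h\le2k+1$, and let $u_H$ be the projection of $u$ onto $H$. Take the shortest $\theta$ such that $G^T\theta$ also projects to $u_H$. Then $\theta^T\hat c_j=u^Tc_j=\sqrt{\tau_j}$. By Cauchy–Schwarz,
$$\zeta_j\le\theta^T(\hat K+I)\theta=\|X^Tu_H+Z_H^TG^T\theta\|^2+\|\theta\|^2.$$

By (2), $\|X^Tu_H\|\le\|X^Tu\|+\|Z_H^Tu\|\le2$. By the standard inverse Wishart identity, $\|\theta\|^2$ is distributed as $\|u_H\|^2\,t/\chi^2_{t-h+1}$. The vector $\theta$ depends only on the restriction of $G$ to $H$. So, given $\theta$, the vector $Z_H^TG^T\theta$ is distributed as $\|\theta\|Z_H^Tg/\sqrt t$. Thus $\zeta_j$ is stochastically dominated by
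$$8+\frac t{\chi^2_{t-h+1}}\Big(1+\frac{2\|Z_H^Tg\|^2}t\Big),$$
where the two factors are independent.

By (2) and $t\ge Ck$, this variable has second moment $O(1)$. Except with probability $2e^{-ct}$, we have $\chi^2_{t-h+1}\ge t/2$ and $\|Z_H^Tg\|^2\le t$, and then the variable is at most $14$. Cauchy–Schwarz gives $\mathbb E[\zeta_j\mathbf 1\{\zeta_j>14\}]\le Ce^{-ct/2}\le C/k$. ∎

*Proof of Lemma 6.* Start with $A=I$ and process the indices in order. At step $j$, let $q=a_j^TA^{-1}a_j$. If $\omega_jq>1/2$, put $j$ in $J$ and set $\omega=0$. Otherwise set $\omega=\omega_j$. Then add $(2-\omega)a_ja_j^T$ to $A$.

Since $1+(2-\omega)q\ge1/2$, the matrix stays positive definite. The coefficient in (4) is
$$\frac{2-\omega}{1+(2-\omega)q}=\frac2{1+2q}-\frac{\omega}{(1+2q)(1+(2-\omega)q)}\ge\frac{2-2\omega}{1+2q},$$
which has nonnegative conditional mean. So $\mathbb EA^{-1}\preceq I$ throughout. By Markov's inequality, $\Pr(j\in J)\le2\,\mathbb Eq\le2\tau_j$. At the end, $0\prec A\preceq3I-\sum_{j\notin J}\omega_ja_ja_j^T$. ∎

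*Proof of Lemma 7.* For $f\in\mathbb R^d$, write $\|f\|_\mu^2=\sum_j\mu_jf_j^2/\tau_j$. Products and squares of vectors are taken entrywise. For $w\in\mathbb R^n$, let $\varphi_w=(a_j^Tw)_j$. The vectors $X^Tu$ with $u\in\mathcal B$ are exactly the $\varphi_w$ with $\|w\|\le1$, and they satisfy $\sum_j\mu_j\varphi_w(j)^2\le L$.

*A net for the squares.* For $\|w\|\le1$,
$$\mathbb E\big\|\varphi_{w+g/\sqrt k}^2-\varphi_w^2\big\|_\mu^2=\sum_j\mu_j\Big(\frac{4\varphi_w(j)^2}k+\frac{3\tau_j}{k^2}\Big)\le\frac{7L}k.$$
Let $\rho=\sqrt{14L/k}$ and $S_w=\{w'\in\mathbb R^n:\|\varphi_{w'}^2-\varphi_w^2\|_\mu\le\rho\}$. This set has measure at least $1/2$ under $N(w,I/k)$. Under $N(0,I/k)$, the likelihood ratio of the two laws has second moment $e^{k\|w\|^2}\le e^k$. By Cauchy–Schwarz, $S_w$ has measure at least $e^{-k}/4$ under $N(0,I/k)$.

Points whose squares are more than $2\rho$ apart have disjoint sets $S_w$. A maximal separated family therefore has at most $4e^k$ members. Every $\varphi=X^Tu$ with $u\in\mathcal B$ has a member $\varphi_0$ with $\|\varphi^2-\varphi_0^2\|_\mu\le2\rho$.

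*A seminorm for each net point.* Let $H=H_0+\operatorname{span}\{c_j:j\in J\}$, so that $\dim H\le(L+2)k$. For each $\varphi_0$ in the net, define
$$\mathcal N(x)=\|f\|+k^{1/4}\|f^2\|_\mu^{1/2}+\sqrt k\,\|f\varphi_0\|_\mu,\qquad f=Z_H^Tx.$$
The middle term is a weighted $\ell_4$ seminorm, so $\mathcal N$ is a seminorm vanishing on $H$. It is therefore the support function of a compact symmetric convex set $T\subseteq H^\perp$. For $x=g$, (2) gives
$$\mathbb E\|f\|^2\le2k,\qquad\mathbb E\|f^2\|_\mu^2\le12Lk,\qquad\mathbb E\|f\varphi_0\|_\mu^2\le2L.$$
Hence $\operatorname{wd}(T)=\mathbb E\mathcal N(g)\le C\sqrt k$. For $t$ a sufficiently large multiple of $k$, we have $4\operatorname{wd}(T)/\sqrt t\le1$. Moreover, Lemma 2(ii) then holds for all the net points together, except with probability $4e^{k-t/50}\le0.001$.

*The choice of $\theta$.* Given $u\in\mathcal B$, let $\varphi=X^Tu$ and let $\varphi_0$ be its net point. Lemma 2(ii) gives $\theta$ with $\|\theta\|\le4$ such that $x=u-G^T\theta$ is orthogonal to $H$ and $\mathcal N(x)\le1$. Then
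$$f=Z_H^Tx=X^Tx=\varphi-\hat X^T\theta.$$
This vector vanishes on $J$, and
$$\|f\|\le1,\qquad\|f^2\|_\mu\le k^{-1/2},\qquad\|f\varphi_0\|_\mu\le k^{-1/2}.$$
It follows that $\theta^T(\hat K+I)\theta=\|\varphi-f\|^2+\|\theta\|^2\le20$. By Cauchy–Schwarz,
$$\|f\varphi\|_\mu^2\le\|f\varphi_0\|_\mu^2+\|f^2\|_\mu\,\|\varphi^2-\varphi_0^2\|_\mu\le C/k.$$
Since $\psi=2f\varphi-f^2$, the lemma follows. ∎

### 4.5 Neither the rows nor the features can be reduced

Part (a) below allows any oblivious sketch. The order in part (b) is familiar from graph sparsification [2, 15], and we include a short proof for our setting.

**Theorem 4.** *Let $k\ge2$ be an integer and let $\lambda=1$.*

*(a) Let $G$ be any random $t\times k$ matrix with $t<k$, drawn independently of the data. For every rule that selects at most $d/2$ features from $(G,GX)$, there is an $X\in\mathbb R^{k\times d}$ on which it returns a $(1/2,1)$-sparsifier with probability at most $0.6$. This $X$ has $d_\lambda<k$.*

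*(b) For even $k$ and $\epsilon\le1/6$, there is an $X$ with $d_\lambda\le k$ whose every $(\epsilon,1)$-sparsifier has at least $k/(128\epsilon^2)$ features.*

*Proof.* (a) Choose independently a uniform unit vector $w\in\mathbb R^k$, a uniform index $j$, and a standard Gaussian $(k-1)\times d$ matrix $\Gamma$. Let the columns of $O$ be an orthonormal basis of $w^\perp$. For a large scalar $M$, set
$$X=MO\Gamma+2we_j^T.$$
A sparsifier must select $j$, since otherwise its quadratic form at $w$ is $1$ instead of $5$.

Take a nonzero $x\in\ker G$. Almost surely $w^Tx\ne0$. Then $w-x/(w^Tx)=Ob$ for some $b$, and so $Gw=GOb$. Thus
$$GX=MGO\big(\Gamma+2be_j^T/M\big).$$
As $M\to\infty$, the triple $(G,GX,j)$ comes within total variation distance $o(1)$ of $(G,MGO\Gamma,j)$, in which $j$ is independent of the other two entries. So $j$ is selected with probability at most $1/2+o(1)$. Averaging over $X$ proves the claim.

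(b) Take $N\ge\epsilon^{-2}$, and let $X$ be block diagonal with $k/2$ blocks
$$\frac1{\sqrt N}\begin{bmatrix}\mathbf 1_N^T\\ I_N\end{bmatrix}.$$
Each block of $K$ has trace $2$, so $d_\lambda\le k$ and $\|K\|\le2$. A sparsifier therefore has $\|XRR^TX^T-K\|\le3\epsilon$.

Let $s\in\mathbb R^N$ be the weights in one block. The first column of that block of the error is $N^{-1}\big(\sum_j(s_j-1),\ s-\mathbf 1\big)$. Hence $\sum_js_j\ge N/2$ and $\|s\|\le3\epsilon N+\sqrt N\le4\epsilon N$. By Cauchy–Schwarz, $s$ has at least $1/(64\epsilon^2)$ nonzero entries. ∎

## 5 Conclusions

Approximate BSS has a worst-case guarantee, but its greedy rule can mistake chance correlations in the sketch for signal. This costs a factor $\ln d$ in the size of the sketch. Barrier sampling avoids that cost, and attains the optimal number of rows and the optimal number of features together.

Our results are theoretical, and we have not optimized the constants in Theorem 3. The lower bounds of Theorem 4 concern the regularized kernel matrix, so the margin of a single known labeling may be cheaper to preserve. Two questions remain: whether a deterministic selection rule can work from $O(k)$ Gaussian rows, and whether Theorem 3 extends to sparse sketches.
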